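# Ranking ensemble operations in reinforcement learning via their exact bootstrapped error

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Reinforced Operation; Order statistics; Noise stability

## Abstract

The Reinforced Operation (RO) combines several Q-functions at a point just below their median. It was shown to have a smaller mean square error (MSE) than the quasi-median and the minimum when applied once to independent uniform errors. During learning, however, its output is fed back into every critic. We ask which MSE comparisons survive this feedback. For tabular problems with a unique optimal policy, we compute the exact asymptotic MSE of every operation, and we give a necessary and sufficient condition for one operation to beat another in all such problems. A new inequality for order statistics then shows that RO beats every more pessimistic rank operation, whatever the transitions, bounded reward distributions and discount factor. Feedback nevertheless changes the bias-variance trade-off. After iterate averaging, an operation multiplies the covariance by a constant that does not depend on the problem. For large ensembles the median has efficiency $2/(\pi\ln2)\approx92\%$ instead of the classical $64\%$, while RO loses the optimal convergence rate. Finally, we determine the exact trade-off between this efficiency and sensitivity to a faulty critic.

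## 1. Introduction

Value-based reinforcement learning (RL) builds each estimate from earlier estimates. In Q-learning [1], an error in one target therefore reappears in later targets. Many methods control this effect by keeping several critics and combining them with a fixed operation.

Clipped double Q-learning [2] and Maxmin Q-learning [3] take the minimum, MeanQ [4] takes the average, and the quasi-median operation (QMO) [5] takes an intermediate order statistic. Quantiles and medians have also been used for exploration [6] and against corrupted agents [7]. Zhang et al. [8] introduced RO and Reinforced Q-learning (RQ), and proposed MSE as the criterion for choosing an operation. Their Theorem 4 places RO ahead of QMO and the minimum. It concerns a single application of the operation to independent uniform errors, which we call the *static* MSE.

Exact results for the learning process rely on linearization. Weng et al. [9] compare the asymptotic MSE of Q-learning and Double Q-learning through Lyapunov equations. Li et al. [10] prove that averaged Q-learning is efficient, and Gaussian approximations are available for asynchronous updates [11]. An order statistic cannot be linearized in this way, because the critics converge to a common value, where it is not differentiable. For nonsmooth recursions with constant step size $\alpha$, Zhang, Huo, Chen and Xie [12] prove that a rescaled limit law exists and that the bias can have order $\sqrt\alpha$. Their limit is not explicit, so it does not rank operations.

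Robust statistics supplies related ideas. Gastwirth and Rubin [13] showed that positive serial correlation in one Gaussian series improves the relative efficiency of robust estimators. Corollary 2 below is an ensemble counterpart, and its arcsine covariance also appears in [14]. Minimizing variance under an influence bound is Hampel's problem [15], which has been studied for autoregressions [16] and diffusions [17].

These works do not say whether the ranking of [8] holds for the algorithm it was meant to justify. This paper makes the following contributions:

- We derive the exact asymptotic MSE of ensemble Q-learning for every operation, and characterize the comparisons that hold in all problems with a unique optimal policy (Theorems 1 and 2).
- We prove that, in all these problems, RO has the smallest MSE among the rank operations that never exceed it (Theorem 3).
- We show that iterate averaging reduces the effect of an operation on the covariance to one universal constant (Theorem 4).
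- We find the best value of this constant for each level of sensitivity to a faulty critic (Theorem 5).

## 2. Preliminaries

Consider a finite Markov Decision Process (MDP) with transition kernel $p$, bounded random rewards and discount factor $\gamma\in(0,1)$. State-action pairs are denoted by $x,y,z$. An *instance* is an MDP with a unique optimal policy $\pi^*$, together with a positive sampling distribution $d$ on pairs. Uniqueness is also assumed in [9], and it is automatic in policy evaluation.

Let $P^*$ be the transition matrix on pairs under $\pi^*$, and set

$$D=\operatorname{diag}(d),\quad B=\gamma DP^*,\quad A=D-B,\quad G=(I-\gamma P^*)^{-1},\quad \sigma_x^2=\operatorname{Var}[r+\gamma V^*(s')\mid x].$$

### 2.1. Ensemble operations

An *operation* is a symmetric, coordinatewise nondecreasing map $T:\mathbb R^n\to\mathbb R$ with $T(cq+c'\mathbf 1)=cT(q)+c'$ for $c>0$ and $c'\in\mathbb R$. Such a map is 1-Lipschitz in the maximum norm $\|\cdot\|$.

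A *rank operation* is a convex combination of the order statistics $q_{(1)}\le\dots\le q_{(n)}$. Examples are the average (avg), the median (med), the minimum, $\mathrm{QMO}(q)=q_{(\lfloor n/2\rfloor)}$, and

$$\mathrm{RO}(q)=\tfrac12\big(q_{(\lfloor n/2\rfloor)}+q_{(\lceil n/2\rceil)}\big),\qquad n\ge2.$$

For both parities of $n$, RO is the median of the critics together with one extra critic at $-\infty$. Hence

$$\mathrm{RO}(q_1,\dots,q_n)\le\operatorname{med}(q_0,q_1,\dots,q_n)\quad\text{for every }q_0.\tag{1}$$

### 2.2. Ensemble Q-learning

The critics start from deterministic tables. At time $t\ge1$, each critic $i$ independently draws a pair $x\sim d$ and a transition $(r,s')$ from $x$, and updates that entry:

$$Q^i_{t+1}(x)=Q^i_t(x)+\alpha_t\big(r+\gamma V_t(s')-Q^i_t(x)\big).$$

Here $\hat Q_t=T(Q^1_t,\dots,Q^n_t)$ entrywise and $V_t(s)=\max_a\hat Q_t(s,a)$. The step size is $\alpha_t=\alpha_1t^{-\omega}$, with $0<\alpha_1\le1$ and $1/2<\omega<1$. We write $e_t=\hat Q_t-Q^*$.

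For $T=\mathrm{RO}$ this is RQ with independent replay samples. Independent sampling corresponds to the independence assumption in the MSE analysis of [8]. Critics that share every sample coalesce, which makes the operation asymptotically irrelevant.

### 2.3. Noise stability of an operation

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent pairs of standard normal variables with correlation $\rho\in[0,1]$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Define

$$b_T=E[T(X)],\qquad S_T(\rho)=E[T(X)T(Y)],\qquad c_T(\rho)=S_T(\rho)-b_T^2.$$

The static MSE under Gaussian errors is $S_T(1)$. By Mehler's formula, $S_T(\rho)=\sum_{k\ge0}a_k\rho^k$, where $a_k$ is the squared norm of the degree-$k$ Hermite component of $T$. Thus $a_0=b_T^2$. Symmetry and translation equivariance give $E[X_iT(X)]=E[\partial_iT(X)]=1/n$, so $a_1=1/n$. We also define

$$\kappa_T=n\sum_{k\ge1}\frac{a_k}{k}=n\int_0^\infty c_T(e^{-h})\,dh\ \ge 1.$$

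## 3. The proposed analysis

We first compute the MSE of $\hat Q_t$ and use it to compare operations. We then treat averaged iterates and robustness. For random quantities, $O(\cdot)$ and $o(\cdot)$ refer to the $L^2$ norm unless stated otherwise. In limits over $t$, constants may depend on $n$, the instance, the step sizes and the initial tables.

### 3.1. Exact estimation MSE under bootstrapping

Put $\tau_t=\sum_{u<t}\alpha_u$ and $\lambda=(1-\gamma)\min_xd_x$. Since $\log(\alpha_u/\alpha_{u+1})=o(\alpha_u)$, for all $\delta>0$ and $k\ge0$ we have

$$\alpha_u\le K_\delta\,\alpha_te^{\delta(\tau_t-\tau_u)}\ \ (u\le t),\qquad e^{-\delta\tau_t}+\sum_{u<t}\alpha_u^{1+k}e^{-\delta(\tau_t-\tau_{u+1})}=O(\alpha_t^k).\tag{2}$$

Let $\xi^i_t$ equal $r+\gamma V^*(s')-Q^*(x)$ at the pair $x$ sampled by critic $i$, and zero elsewhere. These vectors are i.i.d., bounded and centered, with covariance $\operatorname{diag}(d_x\sigma_x^2)$. Define

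$$N^i_1=0,\qquad N^i_{t+1}=(I-\alpha_tD)N^i_t+\alpha_t\xi^i_t,\qquad U_t=T(N^1_t,\dots,N^n_t).$$

Lemma 1 shows that, to leading order, the nonsmooth operation acts only on these independent noises.

**Lemma 1.** *We have $N^i_t=O(\sqrt{\alpha_t})$ in $L^4$. There is a process $C_t=O(\sqrt{\alpha_t})$ with $C_1=0$ such that*

$$e_t=C_t+U_t+O(\alpha_t),\qquad C_{t+1}=(I-\alpha_tA)C_t+\alpha_tBU_t+O(\alpha_t^2).\tag{3}$$

**Proof.** The errors $\Delta^i_t=Q^i_t-Q^*$ are uniformly bounded and satisfy

$$\Delta^i_{t+1}=(I-\alpha_tD)\Delta^i_t+\alpha_t\big(\gamma Dp(V_t-V^*)+\xi^i_t+\zeta^i_t\big),$$

where $\zeta^i_t$ is a martingale difference with $\|\zeta^i_t\|\le4\max_j\|\Delta^j_t\|$. Thus $\Delta^i_t=C_t+N^i_t+R^i_t$, where $C_1=0$, $R^i_1=\Delta^i_1$ and

$$C_{t+1}=(I-\alpha_tD)C_t+\alpha_t\gamma Dp(V_t-V^*),\qquad R^i_{t+1}=(I-\alpha_tD)R^i_t+\alpha_t\zeta^i_t.$$

Burkholder's inequality gives $\|\sum m_u\|_{L^4}^2\le K\sum\|m_u\|_{L^4}^2$ for martingale differences $m_u$. With (2), it shows that $N^i_t$ and $R^i_t$ are $O(\sqrt{\alpha_t})$ in $L^4$. Since $\|V_t-V^*\|\le\max_i\|\Delta^i_t\|$,

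$$\|C_{t+1}\|\le(1-\lambda\alpha_t)\|C_t\|+\alpha_t\max_i\|N^i_t+R^i_t\|.$$

By (2), $C_t$ is $O(\sqrt{\alpha_t})$ in $L^4$, and hence so are $\Delta^i_t$, $\zeta_t^i$ and $e_t$. A second use of Burkholder's inequality now gives $R^i_t=O(\alpha_t)$. As $C_t$ is common to all critics, translation equivariance and the Lipschitz property yield the first part of (3).

Let $g>0$ be a lower bound on the gaps between optimal and suboptimal action values. If $2\|e_t\|<g$, then $V_t(s)-V^*(s)=e_t(s,\pi^*(s))$. Otherwise the two sides differ by at most $2\|e_t\|\le4\|e_t\|^2/g$. The difference is therefore $O(\alpha_t)$. Substituting into the recursion for $C_t$ gives the second part. □

For $0\le h\le\tau_t$, let $u(t,h)$ be the index $u$ with $\tau_u\le\tau_t-h<\tau_{u+1}$. Put $W_t(h)=U_{u(t,h)}/\sqrt{\alpha_t}$.

**Lemma 2.** *As $t\to\infty$, $\operatorname{Var}N^i_t(y)/\alpha_t\to\sigma_y^2/2$. For fixed $h,h'\ge0$,*

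$$E[W_t(h)]\to\frac{b_T\sigma}{\sqrt2},\qquad \operatorname{Cov}(W_t(h),W_t(h'))\to\operatorname{diag}\Big(\frac{\sigma_y^2}{2}\,c_T\big(e^{-d_y|h-h'|}\big)\Big).$$

**Proof.** For fixed $h$, we have $\alpha_{u(t,h)}/\alpha_t\to1$ and $\prod_{u(t,h)<v<t}(1-\alpha_vd_y)\to e^{-d_yh}$. Write the sum defining the variance as an integral over $h$. Dominated convergence, justified by (2), gives

$$\operatorname{Var}N^i_t(y)/\alpha_t\to d_y\sigma_y^2\int_0^\infty e^{-2d_yh}\,dh=\sigma_y^2/2.$$

By the recursion for $N$, the rescaled covariance between lags $h$ and $h'$ tends to $\frac12\sigma_y^2e^{-d_y|h-h'|}$. Coordinates with different $(i,y)$ are uncorrelated.

The vector $(N^i_{u(t,h)},N^i_{u(t,h')})_{i\le n}/\sqrt{\alpha_t}$ is a sum of independent centered terms, uniformly bounded by $K\sqrt{\alpha_t}$. It is asymptotically Gaussian by Lindeberg's theorem, and its fourth moments are bounded. Applying the homogeneous Lipschitz map $T$ proves the claim. □

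Define the matrix-valued measure

$$\mu(dh)=I\,\delta_0(dh)+e^{-Ah}B\,dh,\qquad h\ge0.$$

Its entries are nonnegative, because $-A$ has nonnegative off-diagonal entries. Its total mass is $I+A^{-1}B=G$.

**Theorem 1.** *For every instance and operation, $E[e_t]/\sqrt{\alpha_t}\to b_TG\sigma/\sqrt2$. The limit $M_x(T)=\lim_tE[e_t(x)^2]/\alpha_t$ exists, and*

$$2M_x(T)=b_T^2(G\sigma)_x^2+\sum_y\sigma_y^2\iint c_T\big(e^{-d_y|h-h'|}\big)\,\mu_{xy}(dh)\,\mu_{xy}(dh').\tag{4}$$

**Proof.** Let $\Pi_t(h)=\prod_{u(t,h)<v<t}(I-\alpha_vA)$. Each factor is nonnegative with row sums at most $1-\lambda\alpha_v$. Hence $\|\Pi_t(h)\|\le e^{\lambda(1-h)}$. For fixed $h$, $\Pi_t(h)\to e^{-Ah}$. Unrolling (3) and using (2),

$$\frac{e_t}{\sqrt{\alpha_t}}=W_t(0)+\int_0^{\tau_t}\Pi_t(h)BW_t(h)\,dh+O(\sqrt{\alpha_t}).$$

By (2), $\|W_t(h)\|_{L^2}\le Ke^{\lambda h/2}$. Dominated convergence and Lemma 2 now give the limiting mean and variance. □

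Thus bootstrapping involves the whole curve $S_T$, whereas the static bias and MSE describe only its endpoints. Corollary 1 shows that it amplifies relative bias and discounts relative variance.

**Corollary 1.** *If $(G\sigma)_x>0$, there is a number $\beta_x\ge1$, depending only on the instance and $x$, such that*

$$nb_T^2\beta_x+\kappa_T\ \le\ \frac{M_x(T)}{M_x(\mathrm{avg})}\ \le\ nb_T^2\beta_x+n\operatorname{Var}T(X).$$

**Proof.** Let $J_k=\sum_y\sigma_y^2\iint e^{-kd_y|h-h'|}\mu_{xy}(dh)\mu_{xy}(dh')$. Since $S_{\rm avg}(\rho)=\rho/n$, the ratio equals

$$nb_T^2\beta_x+n\sum_{k\ge1}a_kJ_k/J_1,\qquad \beta_x=(G\sigma)_x^2/J_1.$$

For $k\ge1$ we have $J_k\le J_1\le\sum_yG_{xy}^2\sigma_y^2\le(G\sigma)_x^2$. The Fourier transform of $e^{-k|h|}$ is $2k/(k^2+\theta^2)$, which is at least $k^{-1}\cdot2/(1+\theta^2)$. Therefore $J_k\ge J_1/k$. □

### 3.2. Comparison of operations in every instance

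We first identify the comparisons that do not depend on the environment.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and operations $T,T'$. Then $M_x(T')\le M_x(T)$ for every instance and every $x$ if and only if*

$$\iint(S_T-S_{T'})\big(e^{-|h-h'|}\big)\,\nu(dh)\,\nu(dh')\ge0\tag{5}$$

*for every probability measure $\nu$ on $[0,\infty)$.*

**Proof.** Rewrite (4) as

$$2M_x(T)=b_T^2\Big[(G\sigma)_x^2-\sum_yG_{xy}^2\sigma_y^2\Big]+\sum_y\sigma_y^2\iint S_T\big(e^{-d_y|h-h'|}\big)\mu_{xy}(dh)\mu_{xy}(dh').\tag{6}$$

The bracket is nonnegative. Suppose (5) holds. Taking $\nu$ uniform on $[0,L]$ and letting $L\to\infty$ gives $b_T^2\ge b_{T'}^2$. Each double integral in (6) is compared by (5) after rescaling time and mass. This proves sufficiency.

For necessity, by weak continuity it suffices to treat finite sums $\nu=\sum_jp_j\delta_{h_j}$ with $h_j>0$. We build an MDP with one action per state. With probability $p_j$, state $x$ enters the $j$-th of several disjoint deterministic paths, each with $\ell$ states. Every path leads to $y$, and $y$ leads to an absorbing state. The reward is a fair sign at $y$ and zero elsewhere. Then $V^*=0$, and $\sigma$ is the indicator of $y$. Choose sampling weights proportional to $\ell$ at $x$, to $\ell/h_j$ on path $j$, and to $1$ elsewhere.

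The Laplace transform of $\mu$ is

$$I+(\theta I+A)^{-1}B=\sum_{k\ge0}\big(\gamma(\theta I+D)^{-1}DP^*\big)^k.$$

So $\gamma^{-\ell-1}\mu_{xy}$ is the law of the travel time from $x$ to $y$ when each state $z$ is held for an exponential time of rate $d_z$. In units of $1/d_y$, this law tends to $\nu$ as $\ell\to\infty$. By (6), $2\gamma^{-2\ell-2}(M_x(T)-M_x(T'))$ tends to the left side of (5). □

To verify (5) for RO, we prove an inequality for two correlated samples. Property (1) is the step that uses the exact definition of RO.

**Lemma 3.** *For every $\rho\in[0,1]$ and every integer $1\le j\le n/2$,*

$$E\big[(X_{(j+1)}-X_{(j)})\,\mathrm{RO}(Y)\big]\le0.$$

**Proof.** Add an independent pair $(X_0,Y_0)$ with the same law. Then

$$X_{(j+1)}-X_{(j)}=E\left[\frac{\mathbf 1\{X_{(j)}<X_0<X_{(j+1)}\}}{\varphi(X_0)}\ \middle|\ X,Y\right].$$

Let $L\le R$ be the order statistics of ranks $j+1$ and $n+1-j$ among $X_0,\dots,X_n$, and let $m=\operatorname{med}(Y_0,\dots,Y_n)$. The indicator says that $X_0$ has rank $j+1$. By (1) and exchangeability,

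$$E\big[(X_{(j+1)}-X_{(j)})\,\mathrm{RO}(Y)\big]\le\frac1{n+1}E\Big[\frac m{\varphi(L)}\Big].$$

These expectations are finite. Indeed, $\Phi(1-\Phi)\le K\varphi$ shows that $L$ has density at most $K'\varphi^2$, so $1/\varphi(L)$ has all moments of order below $2$.

Negating all variables maps $(L,R,m)$ to $(-R,-L,-m)$. With $f(l,r)=E[m\mid L=l,R=r]$, we get

$$2E\Big[\frac m{\varphi(L)}\Big]=E\Big[f(L,R)\Big(\frac1{\varphi(L)}-\frac1{\varphi(R)}\Big)\Big].\tag{7}$$

If $j=n/2$, then $L=R$ and (7) vanishes.

Otherwise, condition on $(L,R)=(l,r)$. Up to order, the other $X$-values are independent truncated normals: $j$ on $(-\infty,l)$, $n-1-2j$ on $(l,r)$, and $j$ on $(r,\infty)$. Under the quantile coupling, each is nondecreasing in $(l,r)$. Since $Y_i$ is $\rho X_i$ plus independent noise and $\rho\ge0$, the function $f$ is nondecreasing in both arguments. Also $f(-r,-l)=-f(l,r)$.

If $l+r\ge0$, then $(l,r)\ge(-r,-l)$, so $f(l,r)\ge0$. In this case $|l|\le r$, so $1/\varphi(l)\le1/\varphi(r)$. If $l+r\le0$, both signs reverse. The integrand in (7) is therefore nonpositive. □

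**Theorem 3.** *Let $T\ne T'$ be rank operations with $T\le T'\le\mathrm{RO}$ pointwise. Then $M_x(T')\le M_x(T)$ for every instance and every $x$, strictly whenever $(G\sigma)_x>0$. In particular, for every $n\ge2$,*

$$M_x(\mathrm{RO})\le M_x(\mathrm{QMO})\le M_x(\min).$$

**Proof.** A rank operation can be written as $q_{(1)}+\sum_jw_j(q_{(j+1)}-q_{(j)})$, where $w_j\ge0$ is its value at a vector with $j$ zeros and $n-j$ ones. RO vanishes at this vector when $j>n/2$. Hence

$$T'(q)-T(q)=\sum_{j\le n/2}\theta_j\,(q_{(j+1)}-q_{(j)}),$$

where the $\theta_j$ are nonnegative and not all zero. Since $(X,Y)$ and $(Y,X)$ have the same law,

$$S_{T'}(\rho)-S_T(\rho)=\sum_{j\le n/2}\theta_j\,E\big[(X_{(j+1)}-X_{(j)})\,(T+T')(Y)\big].$$

Almost surely the spacings are positive and $(T+T')(Y)<2\,\mathrm{RO}(Y)$. Lemma 3 gives $S_{T'}(\rho)<S_T(\rho)$ for all $\rho\in[0,1]$. The case $\rho=0$ says that $b_{T'}^2<b_T^2$. Now apply (6). □

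### 3.3. Estimation MSE of averaged iterates

Let $\bar e_t=t^{-1}\sum_{u\le t}e_u$ and $\Sigma^*=G\operatorname{diag}(\sigma_x^2/d_x)G^\top$. The matrix $\Sigma^*$ is the asynchronous form of the efficient covariance in [10]. By time $t$, the ensemble has used $nt$ samples.

**Theorem 4.** *For every instance and operation,*

$$nt\operatorname{Cov}(\bar e_t)\to\kappa_T\,\Sigma^*,\qquad E[\bar e_t]=b_T\sqrt{\alpha_t}\Big(\frac{\sqrt2}{2-\omega}G\sigma+o(1)\Big)+o(t^{-1/2}).$$

*If $(G\sigma)_x>0$, the MSE of $\bar e_t(x)$ therefore has exact order $t^{-1}$ when $b_T=0$, and exact order $t^{-\omega}$ otherwise. RO, QMO and the minimum fall in the second case for every $n\ge2$.*

**Proof.** We begin with the summation argument of Polyak and Juditsky [18]. Divide the recursion in (3) by the step size and sum. Summation by parts gives $\sum_{u\le t}(C_{u+1}-C_u)/\alpha_u=O(t^{\omega/2})$, and the remainders sum to $O(t^{1-\omega})$. Both are $o(\sqrt t)$. With $\bar U_t=t^{-1}\sum_{u\le t}U_u$, it follows that

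$$\bar e_t=(I+A^{-1}B)\bar U_t+o(t^{-1/2})=G\bar U_t+o(t^{-1/2}).\tag{8}$$

For $u<t$, write $N^i_t=\prod_{u\le v<t}(I-\alpha_vD)N^i_u+\tilde N^i$, where the $\tilde N^i$ are independent of $U_u$. Comparing $U_t$ with $T(\tilde N^1,\dots,\tilde N^n)$ gives

$$\|\operatorname{Cov}(U_t,U_u)\|\le K\alpha_ue^{-\lambda(\tau_t-\tau_u)}.$$

By Lemma 2 and dominated convergence,

$$\sum_{u<t}\operatorname{Cov}(U_t,U_u)=\int_0^{\tau_t}\frac{\operatorname{Cov}(U_t,U_{u(t,h)})}{\alpha_{u(t,h)}}\,dh\ \to\ \frac{\kappa_T}{2n}\operatorname{diag}\Big(\frac{\sigma_y^2}{d_y}\Big).$$

Since $\operatorname{Cov}(U_t)\to0$, taking Cesàro means and using (8) proves the covariance formula.

For the mean, we use the following bound [19]. A sum of independent centered variables $Z_k$ with total variance $v$ is within Wasserstein-1 distance $v^{-1}\sum E|Z_k|^3$ of $\mathcal N(0,v)$. If $\sigma_y>0$, this distance is $O(\alpha_t)$ for $N^i_t(y)$, by (2) and Lemma 2. Coupling the independent critics separately gives

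$$E[U_t(y)]=b_T\sqrt{\operatorname{Var}N^1_t(y)}+O(\alpha_t).$$

If $\sigma_y=0$, then $U_t(y)=0$. Averaging over time and using $\omega>1/2$ proves the mean formula.

Finally, $b_{\rm med}=0$ and $\mathrm{RO}(X)<\operatorname{med}(X)$ almost surely. So every $T\le\mathrm{RO}$ has $b_T<0$. □

To evaluate $\kappa_T$ for large ensembles, define the *influence function* and *sensitivity*

$$\psi_T(z)=n\big(E[T(z,X_2,\dots,X_n)]-b_T\big),\qquad \Gamma_T=\tfrac12(\sup\psi_T-\inf\psi_T).$$

One faulty critic can move the expected output over an interval of length $2\Gamma_T/n$. Write $\langle\cdot,\cdot\rangle$ for the standard Gaussian inner product, $H_k$ for the orthonormal Hermite polynomials, and $z_p=\Phi^{-1}(p)$. The next lemma is a version of the classical projection of order statistics [20].

**Lemma 4.** *Let $T_n=\sum_kw_{k,n}q_{(k)}$ be rank operations. Suppose the measures $\sum_kw_{k,n}\delta_{k/n}$ are supported in a fixed compact subset of $(0,1)$ and converge weakly to $w$. Put*

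$$\psi_p(z)=\frac{p-\mathbf 1\{z\le z_p\}}{\varphi(z_p)},\qquad \psi=\int\psi_p\,w(dp).$$

*Then $nc_{T_n}(\rho)\to E[\psi(X_1)\psi(Y_1)]$ uniformly in $\rho$, and*

$$\kappa_{T_n}\to\sum_{k\ge1}\frac{\langle\psi,H_k\rangle^2}{k},\qquad \Gamma_{T_n}\to\frac12\int\frac{w(dp)}{\varphi(z_p)}.$$

**Proof.** First take $T_n=q_{(k)}$ with $k/n\to p$. It is classical that $n\operatorname{Var}X_{(k)}\to v_p=p(1-p)/\varphi(z_p)^2$ [21]. Also $\operatorname{Var}\psi_p(X_1)=v_p$.

The derivative of $\psi_{T_n}$ is $f_k/\varphi$, where $f_k$ is the density of $X_{(k)}$. Therefore

$$n\operatorname{Cov}(X_{(k)},\psi_p(X_1))=\int f_k(z)\,\frac{\min(\Phi(z),p)-p\Phi(z)}{\varphi(z)\varphi(z_p)}\,dz\to v_p,$$

because the fraction is bounded and continuous. It follows that

$$\sqrt n\,(T_n(X)-b_{T_n})-n^{-1/2}\sum_i\psi(X_i)\to0\quad\text{in }L^2.\tag{9}$$

Moreover, $2\Gamma_{T_n}=E[1/\varphi(X_{(k)})]\to1/\varphi(z_p)$. Uniform integrability follows from $1/\varphi\le K/(\Phi(1-\Phi))$ and the beta law of $\Phi(X_{(k)})$.

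By a subsequence argument, these approximations are uniform for $k/n$ in a compact set. Since $p\mapsto\psi_p$ is continuous in $L^2$, they extend to the stated mixtures. Finally, $c_T(\rho)$ and $\kappa_T/n$ are nonnegative quadratic forms in $T$ bounded by its variance, so (9) gives their limits. □

**Corollary 2.** *For RO and for the median, as $n\to\infty$,*

$$nS_T(\rho)\to\arcsin\rho,\qquad \kappa_T\to\frac\pi2\ln2\approx1.089.$$

*If $(G\sigma)_x>0$, then $M_x(T)/M_x(\mathrm{avg})$ has a limit in $[\frac\pi2\ln2,\frac\pi2]$.*

**Proof.** Here $\psi=\sqrt{\pi/2}\,\operatorname{sign}$. Sheppard's formula gives $E[\psi(X_1)\psi(Y_1)]=\arcsin\rho$, and $\int_0^1\rho^{-1}\arcsin\rho\,d\rho=\frac\pi2\ln2$.

RO equals the median minus half the spacing with index $j=\lfloor n/2\rfloor$. In the notation of Lemma 3, this spacing has mean $E[1/\varphi(L)]/(n+1)\sim\sqrt{2\pi}/n$. Thus $nb_{\rm RO}^2\to0$. Apply Theorem 1 and Corollary 1. □

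### 3.4. The optimal trade-off between efficiency and robustness

The average has $\kappa_T=1$ but infinite sensitivity. We now find the smallest $\kappa_T$ compatible with a given sensitivity.

Let $\eta=\varphi/(1-\Phi)$, which is increasing and satisfies $\eta(c)>c$. For $c\ge0$ and a standard normal $Z$, define

$$g_c(z)=\begin{cases}z,&|z|\le c,\\ \eta(c)\operatorname{sign}z,&|z|>c,\end{cases}\qquad I_c=E[Zg_c(Z)],\qquad F_c=E\Big[\min\Big(1,\frac{\eta(c)}{\eta(|Z|)}\Big)^2\Big].$$

The ratio $\eta(c)/I_c$ is continuous, equals $\sqrt{\pi/2}$ at $c=0$, and tends to infinity with $c$.

**Theorem 5.** *Every operation, on any number of critics, has $\Gamma_T\ge\sqrt{\pi/2}$. For every $c\ge0$,*

$$\Gamma_T\le\frac{\eta(c)}{I_c}\quad\Longrightarrow\quad\kappa_T\ge\frac{F_c}{I_c^2}.$$

*There are rank operations $T_n$ with $b_{T_n}=0$, $\Gamma_{T_n}\to\eta(c)/I_c$ and $\kappa_{T_n}\to F_c/I_c^2$.*

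**Proof.** Write $\psi_T=\sum_{k\ge1}\theta_kH_k$. By Section 2.3, $\theta_1=1$. Subtracting the midpoint of the range of $\psi_T$ gives $1=\langle\psi_T,z\rangle\le\Gamma_TE|Z|$, which is the first claim.

The variables $H_k(X_i)$ are orthonormal, and $E[T(X)H_k(X_i)]=\theta_k/n$. Bessel's inequality gives $a_k\ge\theta_k^2/n$, so $\kappa_T\ge\sum_k\theta_k^2/k$.

Consider the odd function

$$v(z)=\int_0^z\min\big(1,\eta(c)/\eta(|y|)\big)\,dy=\sum_kv_kH_k(z).$$

It satisfies $(\varphi v')'=-g_c\varphi$. Integration by parts yields

$$\langle g_c,H_k\rangle=kv_k,\qquad \langle g_c,v\rangle=\sum_kkv_k^2=E[v'(Z)^2]=F_c.$$

The function $z-v(z)$ vanishes on $[-c,c]$ and has the sign of $z$ elsewhere. Hence

$$\eta(c)\,E|Z-v(Z)|=\langle g_c,z-v\rangle=I_c-F_c.$$

Since $z-v$ has mean zero, the sensitivity bound gives

$$\langle\psi_T,v\rangle=1-\langle\psi_T,z-v\rangle\ge1-\Gamma_TE|Z-v(Z)|\ge F_c/I_c.$$

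By the Cauchy-Schwarz inequality,

$$(F_c/I_c)^2\le\Big(\sum_k\theta_k^2/k\Big)\Big(\sum_kkv_k^2\Big)\le\kappa_TF_c.\tag{10}$$

For attainment, the Stieltjes measure $\varphi\,dg_c/I_c$ is a symmetric probability measure on $[-c,c]$. Let $w$ be its image under $\Phi$, and discretize $w$ with $w_{k,n}=w_{n+1-k,n}$. Then $b_{T_n}=0$, and Lemma 4 applies with $\psi=g_c/I_c$. The limits are $\eta(c)/I_c$ and $\sum_kkv_k^2/I_c^2=F_c/I_c^2$. □

The case $c=0$ is the median. For $c>0$, the optimal operation averages the central critics and puts extra weight on the two outermost ones that it retains.

The static version of this problem is solved by the trimmed mean [15]. Here the trimmed mean is strictly suboptimal in the large-ensemble limit. Equality in (10) forces the influence function to be proportional to the discontinuous function $g_c$, whereas that of the trimmed mean is continuous.

## 4. Examples

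The following examples are calculated from the results above. No simulations were run.

### 4.1. One state with one action

Here $\mu(dh)=\delta_0(dh)+\gamma e^{-(1-\gamma)h}dh$. For $\sigma>0$, Equation (4) gives

$$\frac{M(T)}{M(\mathrm{avg})}=n\sum_{k\ge0}a_k\,\frac{1+(1-\gamma)k}{k+1-\gamma}.\tag{11}$$

As $\gamma\to0$, this tends to the static ratio $nS_T(1)$. As $\gamma\to1$, it equals $nb_T^2/(1-\gamma)+\kappa_T+o(1)$. Both bounds in Corollary 1 are therefore sharp. By the proof of Corollary 2, RO needs on the order of $1/(1-\gamma)$ critics to stay within a constant factor of the average.

Table 1 uses $n=5$, the default in [8], and standard values of the moments of normal order statistics. The upper bounds replace the weights with $k\ge2$ in (11) by the weight at $k=2$. For the median we use $k=3$, since its even coefficients vanish.

**Table 1.** MSE relative to the average of five critics.

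| Operation | Static Gaussian MSE | Bootstrapped MSE, $\gamma=0.99$ |
|---|---|---|
| Median | 1.43 | 1.00 to 1.15 |
| RO | 1.58 | 31.6 to 31.8 |
| QMO | 2.78 | 123.5 to 123.9 |
| Minimum | 9.00 | 677.2 to 677.9 |

The order agrees with Theorem 3, but the static MSE greatly understates the differences.

### 4.2. One state with tied actions

Theorem 3 needs the uniqueness of the optimal policy. Take $n\ge3$ and one state with $m$ identical actions, sampled uniformly, with reward variance $\sigma^2>0$.

The moment bounds and the first part of (3) do not use uniqueness. All coordinates of $C_t$ now coincide, and

$$C_{t+1}=\Big(1-\frac{\alpha_t(1-\gamma)}m\Big)C_t+\frac{\alpha_t\gamma}m\max_aU_t(a)+O(\alpha_t^2).$$

Let $b_T^{(m)}$ be the expected maximum of $m$ independent copies of $T(X)$. The proofs of Lemma 2 and Theorem 1 apply to the input $\max_aU_t(a)$, which is again a homogeneous Lipschitz function of the noises. The limiting mean of $e_t(a)/\sqrt{\alpha_t}$ is

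$$\frac{\sigma}{\sqrt2}\Big(b_T+\frac{\gamma}{1-\gamma}\,b_T^{(m)}\Big).$$

The limiting variance is $O(1/(1-\gamma))$, since the limiting autocovariance of the input is $O(e^{-h/m})$. Hence $(1-\gamma)^2M(T)\to\frac12\sigma^2(b_T^{(m)})^2$ as $\gamma\to1$.

For large $m$ we have $0<b^{(m)}_{\min}<b^{(m)}_{\rm RO}$. The minimum then beats RO when $\gamma$ is close to $1$.

## 5. Conclusion

The bootstrapped MSE of an ensemble operation is determined by its Gaussian noise stability. In every tabular instance with a unique optimal policy, RO beats all more pessimistic rank operations. Its small bias is nevertheless amplified by the horizon and survives iterate averaging. The median removes this leading bias, and with averaging and many critics it has only about 9% more variance than the average. Theorem 5 gives the best trade-off between these two operations. The results are asymptotic and assume independent sampling. Markovian data, function approximation and a general ranking with tied optimal actions remain open.
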